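# The Accumulation Bit-Width of Arbitrary Linear Maps on Independent Sub-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules for sizing accumulators usually fix a number format and a summation order, and so cannot say how much a different design might save. We study the fewest bits that any one-pass machine must store in order to apply a given linear map with relative mean-square error $\varepsilon$. The inputs are independent, centered and sub-Gaussian, and only storage between steps is charged. For every causal linear map we give an explicit semidefinite program whose value bounds this bit-width from below. Multi-level chunking with stochastic rounding meets the bound within a factor $O(\log^4(2/\varepsilon))$ at error $2\varepsilon$. The factor does not depend on the map, its dimensions or the accumulation length, and no time invariance is assumed. For matrix products we also find the leading constant. Accumulating $n\ge p$ outer products of Gaussian or sign vectors into a $p\times q$ matrix, $p\le q$, takes between $\frac{1-\varepsilon}{2}\log_2(n/p)-O(1)$ and $\frac12\log_2(n/p)+O(\log(2/\varepsilon))$ bits per entry. The requirement therefore scales with the aspect ratio $n/p$ and not with the length $n$.

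## 1 Introduction

Once weights and activations are stored in a few bits, the partial sums become a leading cost of a multiply-accumulate unit. Sakr et al. (2019) asked how narrow these sums can be. They modeled the terms of a dot product as independent and centered, and estimated the fraction of variance that survives floating-point accumulation, which they called the variance retention ratio (VRR). Their formula predicts that the mantissa must grow with the accumulation length and that chunking slows this growth.

That analysis evaluates particular designs. A designer is also free to change the format, share bits among outputs, buffer inputs, change basis during the computation, or replace addition by an arbitrary nonlinear update. The underlying question is how many bits the computation itself requires, and which design attains that number.

We answer this question for all linear maps on independent sub-Gaussian inputs, up to a small slack in the error and a factor that depends only on the accuracy and the sub-Gaussian constant. The answer is the value of a semidefinite program, and the design that attains it is a form of chunking.

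### 1.1 Related Works

The rounding error of a prescribed summation order is a classical subject (Higham, 1993; Castaldo et al., 2008). Chunking and stochastic rounding are used in low-precision training (Gupta et al., 2015; Wang et al., 2018). Sao et al. (2026) optimize the mean-square error over reduction trees, and Mullis and Roberts (1976) minimize round-off noise over linear realizations of a time-invariant filter. Each of these works compares designs within a fixed family.

The closest lower bounds for unrestricted machines concern sums. Braverman, Garg and Woodruff (2020) proved that estimating a sum of $n$ random signs to small constant relative error takes $\Omega(\log n)$ bits, with a direct-sum theorem for independent copies. Braverman et al. (2024) extended this to several passes. We borrow their decomposition of memory into information about individual inputs. Yang, Grover and Kar (2017) showed that the errors of successive conditional-mean estimates of a Gaussian weighted sum add up, and our martingale decomposition is a relative of their identity. Their rate bounds are tight as the absolute error tends to zero. For $n$ unit weights at fixed relative error, their explicit bound loses a term of order $n$ per step.

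For convolutions, memory has been measured in real-valued coordinates (Dvijotham et al., 2024; Andersson and Yehudayoff, 2025; Song, 2026). That measure assigns cost one to a dot product of any length. Li, Nguyen and Woodruff (2014) showed that turnstile algorithms can be made linear, assuming correctness on extremely long worst-case streams. We assume accuracy only on random streams of the given length.

Three further ideas come from elsewhere. Our block partition is that of hierarchical matrices (Hackbusch, 1999). Our nested spectral projections follow Cuculescu (1971). Without noise, our objective consists of reverse online leverage scores (V. Braverman et al., 2020).

### 1.2 Contributions

In the model of Section 2 we prove the following.

- A semidefinite program determines the bit-width of every causal linear map, up to doubling the error $\varepsilon$ and a factor polylogarithmic in $1/\varepsilon$ (Theorem 1). Its solution can be converted into a chunked accumulator.
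- Within the same factors, sharing memory among independent channels gives no saving, and the input distribution does not matter (Corollary 1).
- The bit-width per entry of a random matrix product is governed by its aspect ratio, with a sharp leading constant for Gaussian or sign entries (Theorem 2).

## 2 Background on Finite-State Accumulation

**Inputs.** At step $t=1,\dots,n$ a vector $x_t$ arrives. All coordinates of all inputs are independent, with mean zero and variance one. Each coordinate $\xi$ satisfies $\mathbf E e^{s\xi}\le e^{\kappa s^2/2}$ for all real $s$. Gaussians and random signs have $\kappa=1$. The letters $C,c$ denote positive constants that depend only on $\kappa$, and $\log$ means $\log_2$.

**Linear maps.** The output due at step $u$ is $y_u=\sum_{i\le u}H_{u,i}x_i$. The dimensions of inputs and outputs may vary with the step and may be zero. We write $y=Hx$, call $H\neq0$ *causal*, and let $H_i$ be its $i$th block column. Examples include dot products, matrix-vector products, convolutions and linear recurrences with time-varying coefficients. Matrix norms and inner products are Frobenius unless marked otherwise. The projection onto the outputs due at steps $u\ge t$ is $\Pi_t$.

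**Accumulators.** An accumulator has a state $M_t$ in a set of size $2^{B_t}$. The state is an arbitrary function of $t$, $M_{t-1}$, $x_t$ and fresh randomness. The estimate $\hat y_t$ is an arbitrary function of $t$ and $M_t$. Thus input buffers are charged, while the clock, the coefficients and arithmetic within a step are free. The *bit-width* of $H$ is
$$B(H,\varepsilon)=\min\Big\{\max_t B_t:\ \mathbf E\|\hat y-Hx\|^2\le\varepsilon\|H\|^2\Big\}.$$

## 3 Accumulation Variance and Leverage

For the best read-out, $\hat y_t=\mathbf E[y_t\mid M_t]$, relative error $\varepsilon$ means $\mathbf E\|\hat y\|^2/\mathbf E\|y\|^2=1-\varepsilon$. So $1-\varepsilon$ is the VRR, calibrated so that rescaling the output cannot inflate it.

We summarize an accumulator by the signal and noise that each step contributes. A *profile* $(G,T)$ consists of matrices $G_i=\Pi_iG_i$, shaped like $H_i$, and symmetric matrices $T_i=\Pi_iT_i\Pi_i$ with $T_i\succeq G_iG_i^\top$. The signal is $S_i=G_iG_i^\top$ and the noise is $N_i=T_i-S_i$. For a set $I$ of steps, $S_I$, $N_I$ and $T_I$ denote sums over $I$. The error of the profile is
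$$\operatorname{err}(G,T)=\|H-G\|^2+\sum_i\operatorname{tr}N_i=\|H\|^2-2\langle H,G\rangle+\sum_i\operatorname{tr}T_i .$$
For $j\le t$, the *leverage* of input $j$ at time $t$ is
$$\ell_{j,t}=\sup_{A=\Pi_tA}\big(2\langle A,G_j\rangle-\langle A,T_{[j,t]}A\rangle\big)=\operatorname{tr}\big(G_j^\top(\Pi_tT_{[j,t]}\Pi_t)^{+}G_j\big).\tag{1}$$
It measures how visible input $j$ remains against everything added since. For an exact sum of scalars, $\ell_{j,t}=1/(t-j+1)$. Our formula for the bit-width is
$$\boxed{\ \Phi(H,\varepsilon)=\min\Big\{\max_t\sum_{j\le t}\ell_{j,t}:\ \operatorname{err}(G,T)\le\varepsilon\|H\|^2\Big\}.\ }\tag{2}$$

## 4 Bit-Width Requirements Analysis

### 4.1 The Bit-Width Formula

We first show that leverage costs memory.

**Lemma 1.** *Every deterministic accumulator has a profile with $\operatorname{err}(G,T)\le\mathbf E\|\hat y-Hx\|^2$ and $\sum_{j\le t}\ell_{j,t}\le(2\kappa\ln2)B_t$ for all $t$.*

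Appendix A contains the proof. A profile records only second moments and need not come from any machine. Our main result says that little is lost in this relaxation.

**Theorem 1.** *For inputs as in Section 2, every causal $H$, every $\varepsilon\in(0,1)$ and every $\eta\in(0,1]$,*
$$B(H,\varepsilon)\ge\frac{\Phi(H,\varepsilon)}{2\kappa\ln2},\qquad B\big(H,(1+\eta)\varepsilon\big)\le \frac{C}{\eta^{2}}\log^4\!\Big(\frac2{\eta\varepsilon}\Big)\,\Phi(H,\varepsilon).$$
*The upper bound is attained by a sum of $O(\log(2/\eta\varepsilon))$ chunked accumulators from Lemma 3, each run on a rescaled time axis.*

Appendix D contains the proof. There is no additive term, so the theorem is informative even when the bit-width is far below $\log n$. Some dependence on $\varepsilon$ is necessary: storing one Gaussian input has $\Phi\le1$ and needs $\frac12\log(1/\varepsilon)$ bits.

**Corollary 1.** *Let $H^{\oplus q}$ apply $H$ to $q$ independent channels in parallel. Let $B'$ be the bit-width under any other input distribution satisfying Section 2 with the same $\kappa$. Then, for $\varepsilon\in(0,1)$,*
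$$B(H^{\oplus q},\varepsilon)\ge\frac{c\,q\,B(H,2\varepsilon)}{\log^4(2/\varepsilon)},\qquad B'(H,2\varepsilon)\le C\log^4(2/\varepsilon)\,B(H,\varepsilon).$$

### 4.2 Bit-Width with Chunk Based Accumulations

Let $n$ be a power of two. A *chunk* is a dyadic interval $I=(a,b]$ of steps, and $I^+$ is its parent. Define
$$\operatorname{Far}(I)=\{u\le n:u\ge b+3(|I|-1)\},\qquad O_I=\operatorname{Far}(I)\setminus\operatorname{Far}(I^+),\qquad \hat I=(a,\,b+7|I|],$$
with $\operatorname{Far}(I^+)=\emptyset$ for the root. The blocks $O_I\times I$ partition the pairs $(u,i)$ with $u\ge i$, and $O_I\subset[b,b+7|I|]$. We say that $I$ is *alive* during $\hat I$.

For a causal matrix $F$ put
$$r_I=\operatorname{rank}F[\operatorname{Far}(I),I],\qquad d_I=\operatorname{rank}F[O_I,I],\qquad e_I=\|F[O_I,I]\|^2 .$$
The next lemma turns a profile into a matrix for which these ranks are small.

**Lemma 2.** *Let $\|H\|=1$, let $(G,T)$ have error at most $\varepsilon<1$, and put $\Lambda=\sum_{j\le t}\ell_{j,t}$, summed over both indices. Let $\theta\in(0,1]$ and $\delta=2^{-k}$ for an integer $k\ge2$. There is a causal $F$ with $\|F\|\le2$ and*
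$$\|G-F\|^2\le10\theta\varepsilon+39\delta,\qquad\sum_I|I|d_I\le \frac{Ck\Lambda}{\theta},\qquad\sum_I|I|r_I\le \frac{Ck^2\Lambda}{\theta}.$$

The obstacle is a matrix form of swamping. A direction may matter and yet have little leverage, because later inputs dominate it. Discarding such directions at each of $\log n$ levels could discard everything. Appendix B shows that swamping consumes a log-determinant potential, which bounds its total cost over all levels.

The second lemma turns ranks into bits.

**Lemma 3.** *Let $F$ be causal, $\lambda>0$, $\delta\in(0,\frac14]$ and $D=\sum_I|I|d_I$. There is an accumulator with $\mathbf E\|\hat y-Fx\|^2\le C(\lambda D+\delta\|F\|^2)$ and $B_t\le\sum_{I:\,t\in\hat I}w_I$, where*
$$w_I=C\Big[r_I+d_I\log\frac1\delta+d_I\log\Big(1+\frac{e_I}{\lambda|I|d_I}\Big)\Big]$$
*and the last term is zero if $d_I=0$.*

This accumulator, built in Appendix C, keeps a vector of partial sums. On entering a chunk $I$, it rounds the directions that $I$ will not update to a grid of step $\sqrt{\lambda|I|}$, and leaves them untouched until $I$ ends. The other directions pass to the halves of $I$ without rounding. For this reason the error does not grow with the number of levels.

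### 4.3 Bit-Width of a Matrix Product

In a general matrix multiplication (GEMM) both operands stream. Step $t$ delivers $u_t\in\mathbb R^p$ and $v_t\in\mathbb R^q$, and $\sum_tu_tv_t^\top$ is due at step $n$. Let $B_{\rm GEMM}$ be the least bit-width that achieves mean-square error $\varepsilon npq$.

**Theorem 2.** *Let all entries of the $u_t$ and $v_t$ be as in Section 2. For $p\le\min(q,n)$ and $\varepsilon\in(0,1)$,*
$$\frac{1-\varepsilon}{2\kappa}\log\frac np-C\ \le\ \frac{B_{\rm GEMM}}{pq}\ \le\ \frac12\log\frac np+C\log\frac2\varepsilon .$$
*The lower bound holds even if all $u_t$ are known in advance. If $\kappa=1$, $\varepsilon$ is fixed, and both $q$ and $n/p$ tend to infinity, then*
$$\frac{B_{\rm GEMM}}{pq}=\Big(\frac{1-\varepsilon}{2}+o(1)\Big)\log\frac np .$$

Appendix E contains the proof. In this limit each doubling of the aspect ratio costs VRR$/2$ bits per entry. The case $p=q=1$ of the inequalities is a single dot product.

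### 4.4 Usage of Analysis

Program (2) is a semidefinite program of size polynomial in $n$ and the dimensions of $H$. The error constraint is linear in $(G,T)$, and $T_i\succeq G_iG_i^\top$ is a Schur complement condition. Also, $\ell_{j,t}$ is the least $\operatorname{tr}X$ such that
$$\begin{pmatrix}X&G_j^\top\Pi_t\\ \Pi_tG_j&\Pi_tT_{[j,t]}\Pi_t\end{pmatrix}\succeq0 .$$
Its value rules out all narrower designs without any simulation. Its solution gives the subspaces of the chunked accumulator through the eigendecompositions of Appendix B.

## 5 Numerical Illustration

Table 1 evaluates the leading term of Theorem 2 for the $3\times3$ convolutions of ResNet 18 that preserve the channel count, at batch size 256. It covers the forward (FWD), backward (BWD) and weight-gradient (GRAD) products.

| Channels, feature map | 64, $56^2$ | 128, $28^2$ | 256, $14^2$ | 512, $7^2$ |
|---|---|---|---|---|
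| FWD and BWD | (4.6, 1.6) | (5.1, 1.6) | (5.6, 1.6) | (6.1, 1.6) |
| GRAD | (9.8, 6.8) | (8.8, 5.3) | (7.8, 3.8) | (6.8, 2.3) |

*Table 1: Each pair is $(\frac12\log n,\ \frac12\log(n/p))$, the leading terms for an isolated dot product and for an entry of the whole GEMM.*

In the model, widening a layer leaves the FWD and BWD requirement bounded, and only GRAD grows with batch size and resolution. These figures are not hardware prescriptions. They omit the $O(\log(2/\varepsilon))$ term, which matters at these sizes, and real operands are not independent.

## 6 Conclusion

For independent sub-Gaussian inputs, one semidefinite program describes the storage needed by any linear accumulation, within the factors of Theorem 1. No number format or nonlinear update improves on multi-level chunking by more than those factors. The best power of $\log(1/\varepsilon)$, the case of dependent inputs, and the cost of arithmetic within a step remain open.

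# APPENDIX

## Preliminaries

We identify a subspace with its orthogonal projection, and a set of output steps with the corresponding coordinate subspace. The compression of a symmetric matrix $X$ to a subspace $V$ is $X|_V$. Its *positive space* is the span of its eigenvectors with positive eigenvalues. We use Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

If $\operatorname{err}(G,T)\le\|H\|^2$, then $\|G\|^2\le\sum_i\operatorname{tr}T_i\le2\|H\|\|G\|$, and so
$$\|G\|^2\le\sum_i\operatorname{tr}T_i\le4\|H\|^2.\tag{3}$$
Hence the feasible set of (2) is compact. The objective is lower semicontinuous, so the minimum is attained.

Suppose that $V\subset\Pi_t$, that $T_W|_V\succ0$, and that $j\le t$ and $[j,t]\subset W$ for every $j\in J$. Taking $A=(T_W|_V)^{-1}VG_j$ in (1) gives
$$\sum_{j\in J}\ell_{j,t}\ge\operatorname{tr}\big(S_J|_V\,(T_W|_V)^{-1}\big).\tag{4}$$

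Stochastic rounding to a grid of step $h$ has an error that, given the past, has mean zero and lies in an interval of length $h$. By Hoeffding's lemma, this error is conditionally sub-Gaussian with variance proxy $h^2/4$.

## A Proof of Lemma 1

Define
$$\Delta_i=\mathbf E[\hat y\mid x_{\le i}]-\mathbf E[\hat y\mid x_{<i}],\qquad G_i=\mathbf E\Delta_ix_i^\top,\qquad T_i=\mathbf E\Delta_i\Delta_i^\top .$$
Outputs before step $i$ are determined by $x_{<i}$, so $\Delta_i=\Pi_i\Delta_i$. The matrix $T_i-G_iG_i^\top$ is the covariance of $\Delta_i-G_ix_i$. Thus $(G,T)$ is a profile. Orthogonality of martingale differences gives
$$\mathbf E\|\hat y-Hx\|^2\ge\sum_i\mathbf E\|\Delta_i-H_ix_i\|^2=\operatorname{err}(G,T).$$

Fix $t$ and put $m_j=\mathbf E[x_j\mid x_{<j},M_t]$. By the Donsker–Varadhan formula, a law with mean $m$ has relative entropy at least $\sup_v(\langle v,m\rangle-\kappa\|v\|^2/2)=\|m\|^2/2\kappa$ with respect to the law of $x_j$. The chain rule and independence now give
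$$B_t\ln2\ge\sum_{j\le t}I(x_j;M_t\mid x_{<j})\ge\frac1{2\kappa}\sum_{j\le t}\mathbf E\|m_j\|^2 .$$

Future inputs are independent of the past, so $\Pi_t\mathbf E[\hat y\mid x_{\le t}]$ is a function of $M_t$. For $A=\Pi_tA$, the vector $Z=A^\top(\Delta_j+\dots+\Delta_t)$ is therefore a function of $(x_{<j},M_t)$. It follows that
$$\mathbf E\|m_j\|^2\ge2\mathbf E\langle x_j,Z\rangle-\mathbf E\|Z\|^2=2\langle A,G_j\rangle-\langle A,T_{[j,t]}A\rangle .$$
Taking the supremum over $A$ gives $\mathbf E\|m_j\|^2\ge\ell_{j,t}$. ∎

## B Proof of Lemma 2

**Step 1: a subspace for each block.** Let $I=(a,b]$ have length $s$. If $O_I=\emptyset$, put $V_I=0$. Otherwise put $W_I=(a,b+2s-2]$, and let $V_I$ be the positive space of
$$(S_I-\theta N_{W_I}-\delta S_{W_I})|_{O_I}.$$

A pair $(u,i)\in O_I\times W_I$ has $s\le u-i+1<8s$. This leaves at most three values of $s$, and for each of them $i$ lies in at most three windows $W_I$. So each pair occurs at most nine times, and (3) gives
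$$\sum_I\operatorname{tr}\big((O_I-V_I)S_I\big)\le9(\theta\varepsilon+4\delta).\tag{5}$$

Now suppose $d=\dim V_I>0$, and compress all matrices to $V_I$. Then $S_I\succ0$, $N_{W_I}\preceq S_I/\theta$ and $S_{W_I}\preceq S_I/\delta$. For $b\le t\le b+2s-2$ put $K_t=S_{(a,t]}$. We have
$$V_I\subset\Pi_t,\qquad S_I\preceq K_t\preceq S_I/\delta,\qquad T_{(a,t]}\preceq 2K_t/\theta .$$
Let $g=\lfloor s/k\rfloor\le s-1$. For each of the $s$ times $t\in[b+g,b+g+s-1]$, inequality (4) and the AM–GM inequality give
$$\sum_{a<j\le t-g}\ell_{j,t}\ge\frac\theta2\operatorname{tr}(K_{t-g}K_t^{-1})\ge\frac{\theta d}2\Big(\frac{\det K_{t-g}}{\det K_t}\Big)^{1/d}.$$
The product of these $s$ determinant ratios telescopes to $\prod_{m=0}^{g-1}\det K_{b+m}/\det K_{b+s+m}$, which is at least $\delta^{gd}$. By AM–GM again, the sum over $t$ is at least $\frac12\theta ds\,\delta^{g/s}\ge\frac14\theta ds$.

Every pair $(j,t)$ used here has $s/k<t-j+1<3s$. This leaves at most $1+\log(3k)\le2k$ values of $s$, and $s$ and $t$ determine $I$. Hence
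$$D_0:=\sum_I|I|\dim V_I\le8k\Lambda/\theta.\tag{6}$$
If $D_0=0$, then $F=0$ proves the lemma by (5). Otherwise put $\lambda=\delta/D_0$.

**Step 2: nesting.** Work downward from the root, whose parent is assigned $Q=0$. Let $\mathcal A_I=Q_{I^+}\oplus V_I$, let $Q_I$ be the positive space of
$$(S_I-\theta N_I-3\lambda|I|\,\mathrm{Id})|_{\mathcal A_I},$$
and let $P_I=\mathcal A_I\ominus Q_I$. By induction $Q_I\subset\operatorname{Far}(I)$. For every step $i$ we have the orthogonal decompositions
$$\Pi_i=\bigoplus_{I\ni i}O_I,\qquad\bigoplus_{I\ni i}V_I=Q_{\{i\}}\oplus\bigoplus_{I\ni i}P_I.\tag{7}$$

Define $F_i=Q_{\{i\}}G_i$. For $i\in I$, the space $Q_{\{i\}}$ lies in the sum of $Q_I$ and the spaces $V_{I'}$ with $i\in I'\subsetneq I$. The latter are orthogonal to $\operatorname{Far}(I)$, so $r_I\le\dim Q_I$. By (7), $d_I\le\dim V_I$. Also $\|F\|\le\|G\|\le2$.

The definition of $P_I$ and (7) give
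$$\sum_I\operatorname{tr}(P_IS_I)\le\theta\sum_I\operatorname{tr}(P_IN_I)+3\lambda\sum_I|I|\dim P_I\le\theta\varepsilon+3\delta .$$
By (7), $\|G-F\|^2=\sum_I\operatorname{tr}((O_I-V_I+P_I)S_I)$. Together with (5), this proves the error bound.

**Step 3: the potential.** It remains to bound $\sum_I|I|\dim Q_I$. Put
$$X_I=\frac{S_I}{\lambda|I|},\qquad\varphi_I(V)=\ln\det\big((\mathrm{Id}+X_I)|_V\big).$$
For a chunk $J$ with left half $L$ and right half $R$ we have $X_J=(X_L+X_R)/2$. Define
$$\gamma_J=\varphi_J(Q_J)-\tfrac12\varphi_L(Q_J)-\tfrac12\varphi_R(Q_J).$$
For either half $I$, eigenvalue interlacing and Fischer's inequality give
$$\varphi_I(Q_I)\le\varphi_I(\mathcal A_I)\le\varphi_I(Q_J)+\varphi_I(V_I).$$
The sum of $|J|\gamma_J$ therefore telescopes. Using $\varphi\ge0$, Jensen's inequality and $\sum_I\operatorname{tr}(V_IS_I)\le4$, we obtain
$$\sum_J|J|\gamma_J\le\sum_I|I|\varphi_I(V_I)\le D_0\ln(1+4/\delta).\tag{8}$$

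Fix $J$ with $r=\dim Q_J>0$, and compress all matrices to $Q_J$. Then $X_J\succ3\,\mathrm{Id}$ and $T_J\preceq2S_J/\theta$. Let $\beta_1,\dots,\beta_r\in(0,2)$ be the eigenvalues of $(\mathrm{Id}+X_J)^{-1}(\mathrm{Id}+X_L)$. The corresponding eigenvalues for $R$ are $2-\beta_m$, so
$$\gamma_J=-\frac12\sum_m\ln\big(1-(1-\beta_m)^2\big)\ge\frac12\sum_m(1-\beta_m)^2 .$$
With $\tau_J=\operatorname{tr}(S_LT_J^{-1})$, we also have
$$\sum_m\beta_m\le\frac r4+\operatorname{tr}(X_J^{-1}X_L)\le\frac r4+\frac{4\tau_J}\theta .$$
Summing the inequality $1-\beta\le\frac14+(1-\beta)^2$ over the eigenvalues now yields
$$\dim Q_J\le4\gamma_J+8\tau_J/\theta.\tag{9}$$

By (4), $\tau_J\le\sum_{j\in L}\ell_{j,t}$ for every $t\in R$. Each pair $j<t$ lies in $L\times R$ for exactly one $J$, so $\sum_J|J|\tau_J\le2\sum_{j<t}\ell_{j,t}$. For singletons, (4) gives $\dim Q_{\{t\}}\le2\ell_{t,t}/\theta$. Combining these facts with (6), (8) and (9),
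$$\sum_I|I|\dim Q_I\le4D_0\ln(1+4/\delta)+16\Lambda/\theta\le Ck^2\Lambda/\theta.\qquad∎$$

## C Proof of Lemma 3

**Clusters.** In this appendix $Q_I$ and $V_I$ are the column spaces of $F[\operatorname{Far}(I),I]$ and $F[O_I,I]$. Then $Q_I\subset\mathcal A_I:=Q_{I^+}\oplus V_I$. Put $P_I=\mathcal A_I\ominus Q_I$ if $|I|>1$, and $P_I=\mathcal A_I$ if $|I|=1$. Fix orthonormal bases of all $P_I$ and $V_I$.

Among the chunks with $\mathcal A_I\ne0$, join $I$ to $I^+$ whenever $Q_{I^+}\neq0$. Call the connected components *clusters*. The top chunk of a cluster has $d_I\ge1$, and every member with a child in the cluster has $r_I\ge1$. If $F_t\neq0$, then $\{t\}$ lies in exactly one cluster. Let $F^{\mathcal C}$ keep the block columns $F_t$ with $\{t\}\in\mathcal C$. We build one machine for each cluster $\mathcal C$ and add their outputs.

Fix $\mathcal C$. All chunks below are its members. For $t$ in the top chunk, the members containing $t$ form a chain whose last element has $P_I=\mathcal A_I$. Induction down the chain gives
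$$\bigoplus_{I\ni t}V_I=\bigoplus_{I\ni t}P_I,\qquad P_I\subset\bigoplus_{J\supseteq I}V_J.\tag{10}$$

**The machine.** We first allow unbounded registers. The machine keeps a vector $z_t$ in the space $\bigoplus_{I\ni t}V_I$, initially zero. At step $t$ it does the following.

1. Delete the $V_I$-component for each $I$ that ended at step $t-1$.
2. Add $F_tx_t$ if $\{t\}\in\mathcal C$.
3. For each $I$ starting at $t$, stochastically round the $P_I$-coordinates to multiples of $\sqrt{\lambda|I|}$.
4. For each $I$ ending at $t$, copy the $V_I$-component into a register $h_I$, stochastically rounding its coordinates to multiples of $\sqrt{\lambda|I|}$. Keep $h_I$ while $I$ is alive.

Its output at step $u$ is the $u$th block of $\sum_Ih_I$. This is available because $h_I$ is supported on $O_I$.

If $I$ contains both $t-1$ and $t$, then by (10) operations 1–3 leave the $P_I$-coordinates unchanged. So the $P_I$-coordinates of $z_t$ lie on their grid for every $I\ni t$.

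For $t\in J$, the $V_J$-component of $z_t$ is the projection onto $V_J$ of everything added in operations 2 and 3 since $J$ began. Hence the full output vector $Y=\sum_Ih_I$ equals $F^{\mathcal C}x$ plus the sum of all rounding errors, each counted once. Put $D^{\mathcal C}=\sum_{I\in\mathcal C}|I|d_I$, which by (10) also equals $\sum_I|I|\dim P_I$. The rounding errors are martingale differences, so
$$\mathbf E\|Y-F^{\mathcal C}x\|^2\le\lambda D^{\mathcal C}/2.\tag{11}$$

**Volume of the state.** Let $\omega$ list the input coordinates and the scalar rounding errors, each error divided by half its grid step. Since $\kappa\ge1$, we have $\mathbf Ee^{\langle v,\omega\rangle}\le e^{\kappa\|v\|^2/2}$ for all $v$.

The state $\sigma_t$ consists of $z_t$ and the registers currently held. It equals $L\omega$ for a deterministic matrix $L$. It lies in a lattice with an orthogonal basis $(b_m)$, of dimension $d\le2\sum_{\text{alive}}d_I$. Put
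$$\Gamma=\sum_mb_mb_m^\top,\qquad\Omega=\kappa LL^\top+\Gamma .$$

Split the state into the $V_J$-components of $z_t$ and the registers $h_J$. By (10), $\sum_{I\subseteq J}|I|\operatorname{tr}(V_JP_I)\le|J|d_J$, and $V_J\perp P_I$ when $I\supsetneq J$. So each diagonal block belonging to $J$ has trace at most $e_J+\lambda|J|d_J/2$ in $LL^\top$, and at most $\lambda|J|d_J$ in $\Gamma$. Its determinant in $\Omega$ is therefore at most
$$\Big[2\kappa\lambda|J|\Big(1+\frac{e_J}{\lambda|J|d_J}\Big)\Big]^{d_J}.$$

Along the chain at $t$ we have $d_I-\dim P_I=r_I-r_{I^+}$, where $r$ is read as zero at the last member and above the top. Lengths double along the chain, so summation by parts gives
$$\prod_{I\ni t}(\lambda|I|)^{d_I-\dim P_I}\le2^{\sum_{I\ni t}r_I}.$$
Fischer's inequality now yields
$$\log\frac{\det\Omega}{\det\Gamma}\le\sum_{\text{alive}}\Big[r_I+2d_I\log\Big(2\kappa\Big(1+\frac{e_I}{\lambda|I|d_I}\Big)\Big)\Big].\tag{12}$$

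Average the bound $\mathbf Ee^{\langle v,\sigma_t\rangle}\le e^{v^\top\Omega v/2}$ over $v\sim\mathcal N(0,\Omega^{-1}/2)$. This gives $\mathbf Ee^{\sigma_t^\top\Omega^{-1}\sigma_t/4}\le2^{d/2}$, and hence
$$\Pr(\sigma_t^\top\Omega^{-1}\sigma_t>\rho)\le2^{d/2}e^{-\rho/4}.\tag{13}$$
By Poisson summation and $\Omega\succeq\Gamma$, the number of lattice points with $\sigma^\top\Omega^{-1}\sigma\le\rho$ is at most
$$e^{\rho/2}\sum_\sigma e^{-\sigma^\top\Omega^{-1}\sigma/2}\le e^{\rho/2}\Big(\sqrt{2\pi}\sum_{m\in\mathbb Z}e^{-2\pi^2m^2}\Big)^d\sqrt{\frac{\det\Omega}{\det\Gamma}}\le e^{\rho/2}\,3^d\sqrt{\frac{\det\Omega}{\det\Gamma}}.\tag{14}$$

**Overflow.** The state and the set of alive members change only at *events*. The events of a member $I=(a,b]$ are the times $a+1$, $b$, $b+1$ and $b+7|I|+1$.

At an event time when some member is alive, choose a member $I$ responsible for the event. Let $k_I$ be its number of proper ancestors in $\mathcal C$. These ancestors are all alive, so $k_I\le\sum_{\text{alive}}r_J$. Put $\rho=4\ln(2^{d/2}4^{k_I}\delta^{-2})$. If $\sigma_t^\top\Omega^{-1}\sigma_t\le\rho$, store the index of $\sigma_t$ among such lattice points until the next event. Otherwise enter a failure state and output zero from then on.

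The top chunk is alive whenever any member is, so $\sum_{\text{alive}}d_J\ge1$. By (12) and (14), the number of bits, including the failure state, is at most $\sum_{\text{alive}}w_J$. Nothing is stored when no member is alive.

At most $2^m$ members have $k_I=m$. By (13), the probability of ever failing is at most $4\delta^2\sum_m2^{-m}=8\delta^2$. Let $Z$ be the change in the output vector caused by failure. Then $\|Z\|\le\|Y\|\mathbf 1_{\text{fail}}$. Cauchy–Schwarz and the sub-Gaussian fourth-moment bound for the coordinates of $Y$ give
$$\mathbf E\|Z\|^2\le C\delta\big(\|F^{\mathcal C}\|^2+\lambda D^{\mathcal C}\big).$$
Subtract the constant $\mathbf EZ$ in the read-out. Different clusters use disjoint inputs and randomness, so their errors are now independent and centered. Summing this bound and (11) over the clusters proves the lemma. ∎

## D Proofs of Theorem 1 and Corollary 1

For the lower bound, fix the randomness of an accumulator so that its error does not increase, and apply Lemma 1.

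For the upper bound, let $\|H\|=1$ and let $(G,T)$ attain $\Phi=\Phi(H,\varepsilon)$. The parameters $\theta$ and $\delta=2^{-k}$ are chosen at the end. Lemmas 2 and 3 control the width averaged over time, while we need its maximum. We therefore serve the inputs in $k$ rounds. Let $\mathcal U$ be the set of inputs not yet served, and stop if $G$ vanishes on $\mathcal U$.

**Rescaling time.** Let $\mu$ be the probability vector proportional to $\|G_i\|^2\mathbf 1_{i\in\mathcal U}$, with $\mu_{n+1}=0$. Replace step $i$ by a run $R_i$ of $1+\lceil n(\mu_i+\mu_{i+1})\rceil$ ticks. Lengthen the last run so that the total number $n'\le8n$ of ticks is a power of two. Input $x_i$ arrives at the first tick of $R_i$, and $y_i$ is due at the last.

Extend the whole profile by zero on the idle ticks. At every tick of $R_i$ the leverages sum to $\sum_j\ell_{j,i}$, so $\Lambda\le n'\Phi$.

Let $F$ be given by Lemma 2. If $F=0$, serve all of $\mathcal U$ with the zero machine. Otherwise take $\lambda=\delta/D$ in the weights of Lemma 3. Since $\sum_Ie_I\le4$, Jensen's inequality gives
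$$\bar w:=\frac1{n'}\sum_I|I|w_I\le\frac C{n'}\Big(\sum_I|I|r_I+kD\Big)\le\frac{Ck^2\Phi}\theta .$$

**Choosing the inputs to serve.** Let $\psi(\tau)$ be the sum of $w_I$ over the chunks within distance $15|I|$ of the tick $\tau$. Its average is at most $31\bar w$. Call $\tau$ *heavy* if $\psi(\tau)>496\bar w$, and *light* otherwise. At most $n'/16\le n/2$ ticks are heavy. Call a run heavy if all its ticks are.

Serve each $i\in\mathcal U$ for which neither $R_i$ nor $R_{i-1}$ (if it exists) is heavy. The inputs left over have $\mu$-mass at most
$$\sum_{R_i\text{ heavy}}(\mu_i+\mu_{i+1})\le\frac1n\sum_{R_i\text{ heavy}}|R_i|\le\frac12 .$$
Let $F'$ keep the served block columns of $F$, and apply Lemma 3 to $F'$ with the same $\lambda$. The mean-square error relative to $F'x$ is at most $C\delta$. The new weights satisfy $w'_I\le w_I$, because $d\log(1+e/d)$ increases in both $d$ and $e$.

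**Every run has a tick of width at most $496\bar w$.** In a run that is not heavy, any light tick will do. Suppose that $R_i$ is heavy and take $\tau\in R_i$. Let $I$ be a shortest chunk alive at $\tau$ with $w'_I>0$. If there is none, the width is zero.

The chunk $I$ contains the arrival tick of a served input $i'\notin\{i,i+1\}$. Between that tick and $\tau$ lies a run that is not heavy, namely $R_{i'}$ if $i'<i$ and $R_{i'-1}$ if $i'>i+1$. Hence $\hat I$ contains a light tick $\tau'$. Every chunk $J$ alive at $\tau$ with $w'_J>0$ is within distance $7|J|+8|I|\le15|J|$ of $\tau'$. So the width at $\tau$ is at most $\psi(\tau')\le496\bar w$.

Let $M_i$ be the state at such a tick of $R_i$. It is a function of $M_{i-1}$, $x_i$ and fresh randomness. The output at the end of $R_i$ depends only on $M_i$ and fresh randomness, so replacing it by its conditional mean given $M_i$ does not increase the error. This gives an accumulator on the original time axis of width at most $Ck^2\Phi/\theta$.

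**Combining the rounds.** After $k$ rounds, the unserved columns of $G$ have total squared norm at most $4\delta$. Let $\bar F$ be the sum of the matrices $F'$ from all rounds. They use disjoint columns, so
$$\|G-\bar F\|^2\le k(10\theta\varepsilon+39\delta)+4\delta .$$
Run the machines in parallel and add their outputs. Since $\|H-G\|\le\sqrt\varepsilon$, the triangle inequality bounds the root-mean-square error by
$$\sqrt\varepsilon+\sqrt{10k\theta\varepsilon}+Ck\sqrt\delta .$$
Take $\theta=\eta^2/(250k)$ and $k=\lceil C'\log(2/\eta\varepsilon)\rceil$, with $C'$ large enough that the last term is at most $\eta\sqrt\varepsilon/5$. The total is at most $(1+2\eta/5)\sqrt\varepsilon\le\sqrt{(1+\eta)\varepsilon}$. The width is at most $k\cdot Ck^2\Phi/\theta\le C\eta^{-2}k^4\Phi$. This proves Theorem 1. ∎

For Corollary 1, take a feasible profile for $H^{\oplus q}$ and average its $q$ diagonal blocks. The constraints are convex and the error is affine, so the average is feasible for $H$. Restricting (1) to block-diagonal $A$ with equal blocks shows that each original leverage is at least $q$ times the averaged one. Hence $\Phi(H^{\oplus q},\varepsilon)\ge q\Phi(H,\varepsilon)$. Moreover, $\Phi$ does not depend on the input distribution. Both claims follow from Theorem 1 with $\eta=1$. ∎

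## E Proof of Theorem 2

**Lower bound.** Fix the randomness of a machine of width $B$ without increasing its error, and condition on $u_1,\dots,u_n$. The product is then linear in the $v_j$, with $H_j=u_j\otimes\mathrm{Id}_q$, and every $\Pi_t$ is the identity. Lemma 1 gives a profile whose leverages have total $\Lambda\le(2\kappa\ln2)nB$. Write $E=\sum_i\operatorname{tr}T_i$. Averaging over the $u_t$, and arguing as for (3),
$$\mathbf E[2\langle H,G\rangle-E]\ge(1-\varepsilon)npq,\qquad\mathbf E\|G\|^2\le4npq.\tag{15}$$

We use Theorem 4.6.1 of Vershynin (2018). It states that an $m\times p$ matrix with independent, centered, isotropic sub-Gaussian rows has operator norm at most $\sqrt m+C_0(\sqrt p+s)$ with probability at least $1-2e^{-s^2}$. Here $C_0$ depends only on $\kappa$.

For $p\le m\le n$ put $\nu_m=(\sqrt m+C_0(\sqrt p+m^{1/4}))^2$. Call $j$ *good* if $j\le n-m+1$ and every window of $m$ consecutive steps containing $j$ has $\|\sum_iu_iu_i^\top\|_{\rm op}\le\nu_m$. Call it *bad* otherwise. For every $i$,
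$$\sum_{\text{good }j\in(i-m,i]}H_jH_j^\top\preceq\nu_m\mathrm{Id}.$$
Take $A=H_j/\nu_m$ in (1) for good $j$, and $A=0$ for bad $j$. This gives
$$\sum_{j\le n-m+1}\ell_{j,j+m-1}\ge\frac1{\nu_m}\Big(2\langle H,G\rangle-E-2\sum_{j\text{ bad}}\langle H_j,G_j\rangle\Big).$$

A union bound over windows, Cauchy–Schwarz and $\mathbf E\|u_j\|^4\le Cp^2$ give
$$\mathbf E\sum_{j\text{ bad}}\|H_j\|^2\le npq\Big(\frac mn+C\sqrt{me^{-\sqrt m}}\Big)\le npq\Big(\frac mn+\frac C{\sqrt m}\Big).$$
Also $1\ge m/\nu_m\ge1-C(\sqrt{p/m}+m^{-1/4})$. By (15) and Cauchy–Schwarz,
$$\mathbf E\sum_j\ell_{j,j+m-1}\ge\frac{npq}m\Big(1-\varepsilon-C\big(\sqrt{m/n}+\sqrt{p/m}+m^{-1/4}\big)\Big).$$
Sum over $p\le m\le n$. Each of the three error terms contributes $O(npq)$, so $\mathbf E\Lambda\ge npq((1-\varepsilon)\ln(n/p)-C)$. This is the lower bound. The argument allowed the machine to depend on all the $u_t$.

**Upper bound.** Let $\gamma\in(0,1)$. Clip each input entry at $\pm\gamma^{-1/2}$, round it to a grid of step $\sqrt\gamma$, and subtract the mean. The result takes $O(\log(2/\gamma))$ bits, has bounded fourth moment, and differs from the entry by $O(\gamma)$ in mean square. The resulting errors in the products are centered and independent across steps. They contribute $O(\gamma n)$ per output entry.

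Buffer $p$ steps at a time, with a shorter last chunk if necessary. This takes $p(p+q)\le2pq$ quantized numbers. At the end of a chunk, form its product and stochastically round each entry to a multiple of $\sqrt{\gamma p}$. There are at most $2n/p$ chunks, so these roundings contribute at most $\gamma n/2$ per entry.

Add the resulting integers into registers modulo $2K+1$, where $K=\lceil\gamma^{-1}\sqrt{n/p}\,\rceil$. At the end, decode each register in $[-K,K]$ and rescale. Let $Z$ be the total that an entry would have without modular reduction. It is a sum of independent centered chunk terms, each with fourth moment $O(p^2)$, so $\mathbf EZ^4\le Cn^2$. Decoding is exact unless $|Z|>\sqrt{n/\gamma}$, and its error never exceeds $2|Z|$. It therefore contributes at most $4\gamma\,\mathbf EZ^4/n=O(\gamma n)$.

The relative error is $O(\gamma)$, and the width per entry is $\frac12\log(n/p)+O(\log(2/\gamma))$. Taking $\gamma=c\varepsilon$ proves the upper bound.

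Finally, fix $\zeta\in(0,\varepsilon)$. Run this scheme at relative error $\zeta$, keep registers for only $\lceil(1-\varepsilon+\zeta)q\rceil$ columns, and output zero in the others. The relative error is at most $\varepsilon$, and the width per entry is at most
$$\frac{1-\varepsilon+\zeta+1/q}2\log\frac np+C\log\frac2\zeta .$$
Letting $q$ and $n/p$ tend to infinity, and then $\zeta$ to zero, matches the lower bound for $\kappa=1$. ∎
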